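# Sharp Breakdown and Efficiency Limits of Convex Tyler-Type Estimators of Kronecker Structured Shape Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mériaux, Ren, Breloy, El Korso and Forster estimate a Kronecker product of two linearly structured shape matrices, of sizes $n\ge p\ge2$, from complex elliptical data, and reach the Cramér-Rao bound. Their procedure starts from one of two Tyler estimators, whose breakdown points are at most $1/(np)$ and $1/n$. We determine how far this first step can be improved among convex Tyler-type M-estimators: those that are Kronecker equivariant, geodesically convex, insensitive to the scale of each sample, and have nonnegative weights. First, the supremum of their breakdown points is $p/n$ if $n\ge2p$, and an explicit algebraic number otherwise. It equals $1/2$ exactly when $n=p$ or $n-p$ divides $p$. Second, at every breakdown level, we determine the attainable large-sample efficiencies of the two factors to within $1/(n-1)$ and $1/(p-1)$. Third, when the dimensions grow with $n/p\to\gamma_0\in(1,\infty)$, both efficiencies can tend to one at breakdown level $\varepsilon$ if and only if $\varepsilon\le(1+\sqrt{\gamma_0})^{-2}$. This limit is reached by capping the singular values of each whitened sample.

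**Index Terms**—Kronecker product, shape matrix, M-estimators, breakdown point, Cramér-Rao bound, geodesic convexity.

## I. Introduction

Matrix-valued observations are often modeled by a Kronecker Product (KP) covariance whose factors have a linear structure, such as the Toeplitz one. Efficient estimators are classical for Gaussian data [2]. Mériaux *et al.* [1] extended them to Complex Elliptically Symmetric (CES) distributions [3]. For the shape matrix, they first compute either Tyler's estimator [4] or its KP version [5], [6], and then fit the structure. The result attains the Cramér-Rao Bound (CRB) of the normalized data for every density generator.

This protects against heavy tails. Protection against arbitrary outliers is measured by the breakdown point. For the usual M-estimators of an unstructured scatter matrix, it is at most the reciprocal of the dimension [7], [8]. For the $11\times9$ samples simulated in [1], this is about one percent.

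Less is known under the KP structure. Ma *et al.* [9] observed a higher breakdown point for a KP structured $t$ model, and noted that a proof was lacking. Matrix-valued weights appear in the matrix-variate $t$ likelihood [10]. Breakdown points close to $1/2$ are obtained by the matrix minimum covariance determinant estimator [11] and by structured S-estimators [12], but both require nonconvex optimization. We know of no published KP counterpart of the limits in [7], [8], nor of the efficiency that a given breakdown point costs.

Our contributions concern the convex Tyler-type class of Section II, which contains the KP Tyler estimator.

- We find the exact supremum of the breakdown point for all $n\ge p\ge2$ (Theorem 1 and Corollary 1). For $11\times9$ samples it is about $0.498$.
- We determine the attainable efficiencies at each breakdown level, up to $1/(n-1)$ for the larger factor and $1/(p-1)$ for the smaller one (Theorem 2).
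- When $n/p\to\gamma_0\in(1,\infty)$, we show that the efficiency of [1] can be retained in the limit up to the breakdown level $(1+\sqrt{\gamma_0})^{-2}$, and no further (Theorem 3).

The upper bounds do not apply to nonconvex losses, to losses that depend on the scale of the samples, or to reweighting from a pilot estimate. Two ideas are borrowed. Clipping an efficient score is the principle of Huber and Hampel [13]. Deciding existence from the slopes at infinity of a convex function on a symmetric space follows [14], [15].

Section II sets up the problem and Section III defines the estimator. Sections IV and V treat breakdown and efficiency. Section VI gives examples and Section VII concludes. Three lemmas are deferred to the appendices.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $t_+=\max(t,0)$. Vectors of $\mathbb R^p$ are padded with zeros when viewed in $\mathbb R^n$. The subscripts in $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_p$ give the number of coordinates in a Euclidean product or norm. Scalars are subtracted from vectors entrywise. Throughout,
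$$m=np,\qquad \gamma=n/p,\qquad d=n-p .$$

## II. Background and Problem Setup

### A. Data model

Let $Y_1,\dots,Y_K\in\mathbb C^{n\times p}$, $n\ge p\ge2$, be i.i.d. with law $P_e$, such that $\mathrm{vec}(Y_k^T)$ has a centered CES density with scatter matrix $A_e\otimes B_e^T$. This is the model of [1], up to the order of the factors and a transposition. Up to a positive random scalar, a sample is distributed as $A_e^{1/2}NB_e^{1/2}$, where $N$ has i.i.d. standard complex Gaussian entries.

The factors lie in known real linear spaces $\mathcal A$ and $\mathcal B$ of Hermitian matrices. Only their shapes are estimated, so we work with positive definite pairs of unit determinant. These are parameterized by
$$A=A_e^{1/2}e^{-H}A_e^{1/2},\qquad B=B_e^{1/2}e^{-M}B_e^{1/2},\tag{1}$$
with $H,M$ Hermitian and traceless. By [1, Eq. (26)], the Fisher information of one normalized sample at $(0,0)$ is the quadratic form
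$$\frac{m}{m+1}\left(p\|H\|_F^2+n\|M\|_F^2\right).\tag{2}$$
The CRB [1, Eq. (29)] is obtained by inverting (2) on the structured directions. It has one term for each factor.

### B. Convex Tyler-type estimators

For a full-rank $Z\in\mathbb C^{n\times p}$ with singular values $s_1\ge\dots\ge s_p$, set
$$x_i(Z)=\log s_i^2,\qquad \lambda_i(Z)=ns_i^2/\|Z\|_F^2 .$$
Let $\mathcal C$ be the class of losses $\rho(Z)=f(x(Z))$, where $f:\mathbb R^p\to\mathbb R$ is symmetric, convex, nondecreasing, and satisfies $f(x+t\mathbf 1)=f(x)+nt$. At a distribution $P$, the associated estimator is any minimizer, over pairs of unit determinant, of
$$F_P(A,B)=\mathbb E_P\left[\rho(A^{-1/2}YB^{-1/2})-\rho(Y)\right].\tag{3}$$
With data, $P$ is the empirical distribution. Rank-deficient samples have probability zero under $P_e$ and are discarded, so all distributions are supported on full-rank matrices.

By Lemma 1 in Appendix A, the cost (3) is finite, continuous and geodesically convex. Conversely, for $n>p$, the class contains every geodesically convex loss that is unitarily invariant on both sides and scales like Tyler's, that is, $\rho(cZ)=\rho(Z)+n\log|c|^2$. The estimators are equivariant, so all proofs take $A_e=I_n$ and $B_e=I_p$.

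Call $Z$ *regular* if its singular values are distinct and $f$ is differentiable at $x(Z)$. Almost every $Z$ is regular. For a regular $Z=U\mathrm{diag}(s)V^H$, define the weights
$$w=\nabla f(x(Z)),\qquad W=U\mathrm{diag}(w)U^H,\qquad W'=V\mathrm{diag}(w)V^H .$$
The KP Tyler estimator corresponds to $f(x)=n\log\sum_ie^{x_i}$, for which $w=\lambda$.

### C. Breakdown point and efficiency

A level $\varepsilon\in[0,1)$ is *safe* if (3) has minimizers at $(1-\varepsilon)P_e+\varepsilon Q$ for every $Q$, and all of them lie in a compact set that does not depend on $Q$. Levels below a safe level are safe. The breakdown point $\varepsilon^*(\rho)$ is the supremum of the safe levels, or $0$ if there is none.

With $w$ and $\lambda$ evaluated at $N$, set
$$e_A=\frac{(\mathbb E\langle w-1,\lambda-1\rangle_n)^2}{\mathbb E\|w-1\|_n^2\;\mathbb E\|\lambda-1\|_n^2},\qquad
e_B=\frac{(\mathbb E\langle w-\gamma,\lambda-\gamma\rangle_p)^2}{\mathbb E\|w-\gamma\|_p^2\;\mathbb E\|\lambda-\gamma\|_p^2}.\tag{4}$$
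Proposition 4 shows that these are the efficiencies of the two factors relative to the CRB, as $K\to\infty$ at fixed $(n,p)$.

## III. Proposed Estimator

### A. The allowed weights

For a target level $\varepsilon\in(0,1/2]$, put
$$L=1/\varepsilon,\qquad \kappa=L-1,\qquad \ell=L(\gamma-\kappa)_+,$$
and, for $t\in[0,n]$,
$$S(t)=\ell\sum_{i\ge1}\kappa^{2i-2}(t-id)_+,\qquad
\Gamma(t)=\min\{Lt-\kappa S(t),\;n-S(n-t)\}.\tag{5}$$
We take $S\equiv0$ when $\ell=0$, which includes the case $d=0$. Note that
$$S(t+d)=\ell t+\kappa^2S(t),\qquad 0\le t\le p.\tag{6}$$
We call $\varepsilon$ *admissible* if
$$0<\varepsilon\le\tfrac12,\qquad L>\gamma,\qquad Lp-\kappa S(p)\ge n.\tag{7}$$
For such a level, define the polytope
$$\Pi_\varepsilon=\Big\{w\in\mathbb R_+^p:\ \sum_iw_i=n,\ \ \sum_{i\in J}w_i\le\Gamma(|J|)\text{ for all }J\subset\{1,\dots,p\}\Big\}.$$
By Lemma 2 in Appendix B, the vector $\omega$ with entries $\omega_i=\Gamma(i)-\Gamma(i-1)$ is nonincreasing and belongs to $\Pi_\varepsilon$.

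### B. Step 1: Tyler's estimator with projected weights

Let $(\widehat A,\widehat B)$ minimize (3) for the loss $\rho_\varepsilon\in\mathcal C$ given by
$$f_\varepsilon(x)=\max_{w\in\Pi_\varepsilon}\ \sum_{i=1}^pw_i(x_i-\log w_i).\tag{8}$$
The maximizer is unique and equals $\nabla f_\varepsilon(x)$. It is the Kullback-Leibler projection of Tyler's weights $\lambda$ onto $\Pi_\varepsilon$.

Every $\varepsilon\le p/(n+p)$ is admissible and has $S\equiv0$. Then $\Pi_\varepsilon$ only imposes the cap $w_i\le L$, and the optimality conditions give
$$w_i=\min\{\tau\lambda_i,L\},\qquad\text{with }\tau\ge1\text{ such that }\textstyle\sum_iw_i=n.\tag{9}$$
The choice $\varepsilon=1/n$ gives the KP Tyler estimator.

### C. Step 2: imposing the linear structure

The least-squares fit of [1] does not enforce positivity. We use instead the dual likelihood projection [16],
$$\pi_{\mathcal A}(\widehat A)=\arg\min_{A\in\mathcal A,\ A\succ0}\ \mathrm{Tr}(\widehat A^{-1}A)-\log\det A,$$
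and likewise for $\widehat B$. The two outputs are then normalized.

This objective is strictly convex and has compact sublevel sets. Its minimizer is characterized by
$$\mathrm{Tr}\big(\pi_{\mathcal A}(\widehat A)^{-1}X\big)=\mathrm{Tr}(\widehat A^{-1}X)\quad\text{for all }X\in\mathcal A.\tag{10}$$
By the implicit function theorem, $\pi_{\mathcal A}$ is smooth. It fixes $A_e=I_n$, and its differential there is the orthogonal projection onto $\mathcal A$.

## IV. Breakdown Analysis

We first show that a given breakdown point forces the weights of any loss into $\Pi_\varepsilon$.

**Proposition 1.** Let $\rho\in\mathcal C$, and let $\varepsilon\in(0,1)$ satisfy $\varepsilon\le\varepsilon^*(\rho)$. Then $\varepsilon$ is admissible, and $w\in\Pi_\varepsilon$ at every regular point.

*Proof.* Put $L=1/\varepsilon$ and $\kappa=L-1$. Let $G_j$ be the supremum of $w_1+\dots+w_j$ over regular points. Thus $G_0=0$ and $G_j=n$ for $j\ge p$. We claim that
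$$G_{n-j}-(n-j)\le\kappa\,(G_j-j),\qquad0\le j\le n,\tag{11}$$
$$G_{p-j}-\gamma(p-j)\le\kappa\,(G_j-\gamma j),\qquad0\le j\le p.\tag{12}$$

Suppose that (11) fails for some $j$. Then there are a safe level $\varepsilon'<\varepsilon$ and a regular $Z_0$, with weights $w^0$ and $W_0$, such that
$$c=\varepsilon'\Big(\sum_{i\le n-j}w_i^0-(n-j)\Big)-(1-\varepsilon')(G_j-j)>0 .$$
Let $E$ be the orthogonal projector onto $j$ eigenvectors of $W_0$ with the smallest eigenvalues, and put $H=E-(j/n)I_n$. Then
$$\mathrm{Tr}(HW_0)=(n-j)-\sum_{i\le n-j}w_i^0,$$
while $\mathrm{Tr}(HW)\le G_j-j$ at every regular point.

For $T>0$, contaminate at level $\varepsilon'$ with a point mass at $e^{-TH/2}Z_0$, and evaluate (3) at $(e^{-TH},I_p)$. By Lemma 1(c), each clean sample contributes at most $T(G_j-j)$. By convexity, the outlier contributes
$$\rho(Z_0)-\rho(e^{-TH/2}Z_0)\le T\,\mathrm{Tr}(HW_0).$$
The minimum of the cost is therefore at most $-cT$. However, the minimizers stay in a fixed compact set, on which the cost is bounded uniformly in $Q$ by Lemma 1(c). Letting $T\to\infty$ gives a contradiction. The same argument with $W'$ and $M=E-(j/p)I_p$ proves (12).

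If $w=\gamma\mathbf 1$ at every regular point, the cost does not depend on $B$, and $\varepsilon^*(\rho)=0$. Hence $G_1>\gamma$. Applying (12) at $j=1$ and $j=p-1$ gives $\kappa\ge1$, that is, $\varepsilon\le1/2$.

Now put $\delta_j=n-G_{n-j}\ge0$. Inequalities (11) and (12) become
$$G_j\le Lj-\kappa\delta_j,\qquad \delta_{j+d}\ge\gamma Lj-\kappa G_j .$$
Combining them yields
$$\delta_{j+d}\ge L(\gamma-\kappa)j+\kappa^2\delta_j,\qquad0\le j\le p .$$
We deduce that $\delta_j\ge S(j)$ for $0\le j\le n$. This is trivial if $\ell=0$. Otherwise $d\ge1$ and $S$ vanishes on $[0,d]$, so it follows from (6) by induction.

Consequently $G_j\le n-S(n-j)$ and $G_j\le Lj-\kappa S(j)$, which means that $G_j\le\Gamma(j)$. Finally, $G_p=n$ and $\gamma<G_1\le L$ give (7). ∎

**Proposition 2.** Let $\varepsilon$ be admissible and $\rho\in\mathcal C$. Assume that $w\in\Pi_\varepsilon$ at every regular point, and that $f(x)\ge\langle\omega,x\rangle_p-C$ for some constant $C$ and all nonincreasing $x$. Then $\varepsilon^*(\rho)\ge\varepsilon$.

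*Proof.* Let the traceless matrices $H$ and $M$ have nonincreasing eigenvalues $h_i$ and $h_i'$. Put $\sigma(H,M)=\sum_{i\le p}\omega_i(h_i+h_i')$. Summation by parts gives
$$\sigma(H,M)=\sum_{j<n}(h_j-h_{j+1})(\Gamma(j)-j)+\sum_{j<p}(h'_j-h'_{j+1})(\Gamma(j)-\gamma j).$$
By Lemma 2, all the factors involving $\Gamma$ are positive, so $\sigma$ has compact sublevel sets. Changing the signs of $H$ and $M$ reverses the order of the eigenvalue gaps. Since $\Gamma$ satisfies (11) and (12), we get $\sigma(-H,-M)\le\kappa\,\sigma(H,M)$.

By von Neumann's trace inequality and the same summation by parts, $w\in\Pi_\varepsilon$ implies $\mathrm{Tr}(HW)+\mathrm{Tr}(MW')\le\sigma(H,M)$. Lemma 1(c), applied to $(H,M)$ and $(-H,-M)$, then gives, for every full-rank $Y$,
$$-\kappa\,\sigma(H,M)\le\rho(e^{H/2}Ye^{M/2})-\rho(Y)\le\sigma(H,M).\tag{13}$$

Clean samples nearly reach the upper bound. The product of the $j$ largest singular values of a matrix dominates the modulus of any $j\times j$ minor. Taking the leading minor in the eigenbases of $H$ and $M$, we obtain
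$$\sum_{i\le j}x_i(e^{H/2}Ne^{M/2})\ge\sum_{i\le j}(h_i+h_i')+\log|\det N_j|^2,$$
where $N_j$ is a $j\times j$ standard Gaussian matrix. Multiply by $\omega_j-\omega_{j+1}\ge0$, with $\omega_{p+1}=0$, sum over $j$, and take expectations. This gives $F_{P_e}\ge\sigma-C'$, with $C'$ finite and independent of $(H,M)$.

For $\varepsilon'<\varepsilon$ and every $Q$, it follows that
$$F_{(1-\varepsilon')P_e+\varepsilon'Q}\ge(1-\varepsilon'L)\,\sigma-C'.$$
The cost is continuous and vanishes at $H=0$, $M=0$. Its minimizers therefore exist and lie in the compact set $\{\sigma\le C'/(1-\varepsilon'L)\}$. ∎

**Theorem 1.** Let $n\ge p\ge2$ and $\varepsilon\in(0,1)$. A loss $\rho\in\mathcal C$ with $\varepsilon^*(\rho)\ge\varepsilon$ exists if and only if $\varepsilon$ satisfies (7). In that case, $\rho_\varepsilon$ is such a loss.

*Proof.* Necessity is Proposition 1. For sufficiency, the weights of (8) lie in $\Pi_\varepsilon$, and taking $w=\omega$ in (8) gives the lower bound required by Proposition 2. ∎

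**Corollary 1.** Let $\varepsilon_{\max}=\sup_{\rho\in\mathcal C}\varepsilon^*(\rho)$.

(i) If $n=p$, then $\varepsilon_{\max}=1/2$, and it is attained.

(ii) If $p<n<2p$, then $\varepsilon_{\max}=1/(1+\kappa_*)$, and it is attained. Here $\kappa_*$ is the smallest root in $[1,\gamma]$ of
$$D(\kappa)=(\kappa+1)p-n-(\kappa+1)(\gamma-\kappa)\sum_{i=1}^{\lfloor p/d\rfloor}\kappa^{2i-1}(p-id).$$

(iii) If $n\ge2p$, then $\varepsilon_{\max}=p/n$, and it is not attained.

In particular, $\varepsilon_{\max}=1/2$ if and only if $n=p$ or $n-p$ divides $p$.

*Proof.* In cases (i) and (iii), $S(p)=0$, so (7) reduces to $\varepsilon\le1/2$ and $\varepsilon<p/n$. In case (ii), $L>\gamma$ is automatic, and the last condition of (7) reads $D(\kappa)\ge0$ for $\kappa\in[1,\gamma]$. We have $D(\gamma)=p>0$ and, with $k=\lfloor p/d\rfloor$,
$$D(1)=\frac{(p-kd)(p-(k+1)d)}{p}\le0 .$$
Equality holds exactly when $d$ divides $p$. ∎

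*Remark.* The KP Tyler estimator has breakdown point exactly $1/n$. Its loss is $\rho_{1/n}$ up to a constant, and its largest weight approaches $n$, whereas Proposition 1 requires $w_1\le1/\varepsilon$. The unstructured Tyler equation has no solution once a single point carries mass above $1/m$.

*Remark.* For $p<n\le2p$, the same divisibility condition characterizes the boundedness of the Gaussian KP likelihood with two generic samples [17].

These limits carry over to the structured estimate.

**Proposition 3.** Step 2 does not decrease the breakdown point of any $\rho\in\mathcal C$. It leaves it unchanged if $\mathcal A$ and $\mathcal B$ each contain a rank-one matrix, as the Toeplitz, persymmetric and banded structures do.

*Proof.* The first claim follows from the continuity of the projections. For the second, consider a level that is not safe for Step 1. If some $Q$ admits no minimizer, the final estimate is undefined too. Otherwise, the condition number of one factor, say $\widehat A$, is unbounded.

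After whitening, $\mathcal A$ contains $I_n$ and $aa^H$ for some unit vector $a$. As $P_e$ is unitarily invariant, we may rotate $Q$ so that $a$ is a leading eigenvector of $\widehat A$. Then (10) gives
$$\frac{a^H\pi_{\mathcal A}(\widehat A)^{-1}a}{\mathrm{Tr}\,\pi_{\mathcal A}(\widehat A)^{-1}}=\frac{1}{\|\widehat A\|\,\mathrm{Tr}\,\widehat A^{-1}},$$
which can be arbitrarily small. The condition number of $\pi_{\mathcal A}(\widehat A)$ is thus unbounded. ∎

## V. Statistical Efficiency at a Given Breakdown Point

**Proposition 4.** Let $\rho\in\mathcal C$ with $\varepsilon^*(\rho)>0$. Under $P_e$, the empirical cost has minimizers with probability tending to one as $K\to\infty$. Any measurable choice of minimizer, followed by Step 2, is consistent and asymptotically Gaussian. Its two factors are asymptotically independent, and their asymptotic covariances are the corresponding terms of the CRB divided by $e_A$ and $e_B$.

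*Proof.* We may take the samples distributed as $N$. In the coordinates (1), the derivative of the loss of one sample at the origin is almost surely
$$\psi=\mathrm{Tr}(HW)+\mathrm{Tr}(MW').$$
The left and right singular bases of $N$ can be taken Haar distributed, independent of each other and of the singular values. Hence $\mathbb E\psi=0$, and cross terms between $H$ and $M$ vanish in second moments. For a Haar unitary $U$ of size $n$ and vectors $a,b$ with averages $\bar a,\bar b$, unitary invariance gives
$$\mathbb E\big[\mathrm{Tr}(HU\mathrm{diag}(a)U^H)\,\mathrm{Tr}(HU\mathrm{diag}(b)U^H)\big]=\frac{\langle a-\bar a,b-\bar b\rangle_n}{n^2-1}\|H\|_F^2 .$$
Therefore
$$\mathbb E\psi^2=\frac{\mathbb E\|w-1\|_n^2}{n^2-1}\|H\|_F^2+\frac{\mathbb E\|w-\gamma\|_p^2}{p^2-1}\|M\|_F^2.\tag{14}$$

Up to an additive constant, $F_{P_e}$ is the integral of $\rho(Z)$ against the density $\pi^{-m}\exp(-\mathrm{Tr}(e^{-H}Ze^{-M}Z^H))$. It is thus smooth. Its derivative along the ray $(tH,tM)$ is the mean of $\psi$ under the corresponding density. Differentiating this density at $t=0$ shows that the Hessian is $\mathbb E[\psi\,(\mathrm{Tr}(HNN^H)+\mathrm{Tr}(MN^HN))]$. Since $\|N\|_F^2$ has mean $m$ and is independent of $N/\|N\|_F$, the Hessian equals
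$$p\,\frac{\mathbb E\langle w-1,\lambda-1\rangle_n}{n^2-1}\|H\|_F^2+p\,\frac{\mathbb E\langle w-\gamma,\lambda-\gamma\rangle_p}{p^2-1}\|M\|_F^2.\tag{15}$$

The vectors $w$ and $\lambda$ are similarly ordered, and the $p$ entries of $\lambda$ are almost surely distinct. Also, $w\neq\gamma\mathbf 1$ with positive probability, since otherwise $f$ is affine and $\varepsilon^*(\rho)=0$. By Chebyshev's sum inequality, (15) is positive definite.

Thus $F_{P_e}$ is positive on every small sphere around the origin. By the uniform law of large numbers, so is the empirical cost, with probability tending to one. That cost vanishes at the origin and is convex along rays, which proves existence and consistency.

We now use [18, Theorem 5.23]. It states that consistent minimizers of an empirical criterion are asymptotically Gaussian, with the sandwich covariance, under three conditions. The criterion must be almost surely differentiable at the true parameter, and locally Lipschitz with a square-integrable constant. Its mean must have a second-order expansion there with nonsingular Hessian. The Lipschitz condition is Lemma 1(c), and the others were checked above.

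By (14), (15) and Lemma 3 in Appendix C, the limits of $\sqrt K\,\widehat H$ and $\sqrt K\,\widehat M$ are independent and isotropic, with variances
$$\frac{m+1}{mp\,e_A}\qquad\text{and}\qquad\frac{m+1}{mn\,e_B}$$
in each unit direction. To first order, Step 2 projects them orthogonally onto the structured directions. Comparison with (2) concludes the proof. ∎

The attainable pairs $(e_A,e_B)$ reduce to a finite-dimensional problem. Let $\mu=\mathbb E\lambda(N)$, and let $\Pi_\varepsilon^\downarrow$ be the set of nonincreasing, nonconstant vectors of $\Pi_\varepsilon$. For $v\in\Pi_\varepsilon^\downarrow$, put
$$c_A(v)=\frac{\langle v-1,\mu-1\rangle_n^2}{\|v-1\|_n^2\,\|\mu-1\|_n^2},\qquad
c_B(v)=\frac{\langle v-\gamma,\mu-\gamma\rangle_p^2}{\|v-\gamma\|_p^2\,\|\mu-\gamma\|_p^2}.$$

**Theorem 2.** Let $n\ge p\ge2$ and let $\varepsilon$ be admissible.

(i) For every $\rho\in\mathcal C$ with $\varepsilon^*(\rho)\ge\varepsilon$, there is $v\in\Pi_\varepsilon^\downarrow$ such that
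$$e_A\le c_A(v)+\frac1{n-1},\qquad e_B\le c_B(v)+\frac1{p-1}.$$

(ii) For every $v\in\Pi_\varepsilon^\downarrow$, there is $\rho\in\mathcal C$ with $\varepsilon^*(\rho)\ge\varepsilon$ such that
$$e_A\ge c_A(v)-\frac1{n-1},\qquad e_B\ge c_B(v)-\frac1{p-1}.$$

*Proof.* Put $\eta=\mathbb E\|\lambda-\mu\|_n^2/\mathbb E\|\lambda-1\|_n^2$. Lemma 3 gives
$$\eta\le\frac{m+1}{p(n^2-1)}<\frac1{n-1}.$$
The analogous ratio for $B$ is at most $(m+1)/(n(p^2-1))<1/(p-1)$. We write the argument for $A$. It applies to $B$ with the same $v$ and $\rho$.

(i) Take $v=\mathbb Ew$. It belongs to $\Pi_\varepsilon$ by Proposition 1. It is nonincreasing and nonconstant, because $w$ is nonincreasing and is nonconstant with positive probability. We have
$$\mathbb E\langle w-1,\lambda-1\rangle_n=\langle v-1,\mu-1\rangle_n+\mathbb E\langle w-v,\lambda-\mu\rangle_n .$$
By the Cauchy-Schwarz inequality, the square of this sum is at most
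$$\big(\|v-1\|_n^2+\mathbb E\|w-v\|_n^2\big)\big(c_A(v)\|\mu-1\|_n^2+\mathbb E\|\lambda-\mu\|_n^2\big).$$
The first factor is $\mathbb E\|w-1\|_n^2$. Hence $e_A\le(1-\eta)c_A(v)+\eta$.

(ii) Let $x^\downarrow$ be the nonincreasing rearrangement of $x$. For $T>0$, take
$$f(x)=\max\{\langle v,x^\downarrow\rangle_p,\ \langle\omega,x^\downarrow\rangle_p-T\}.$$
This loss belongs to $\mathcal C$ and satisfies the hypotheses of Proposition 2. Its weights are bounded, and they equal $v$ with probability tending to one as $T\to\infty$. Thus $e_A\to(1-\eta)c_A(v)>c_A(v)-1/(n-1)$, and a large $T$ suffices. ∎

*Remark.* If $n=p$, then $v=1+\alpha(\mu-1)$ lies in $\Pi_{1/2}^\downarrow$ for small $\alpha>0$, and $c_A(v)=c_B(v)=1$. Square samples thus allow breakdown point $1/2$ with both efficiencies at least $1-1/(n-1)$. For rectangular samples, the $n-p$ zero weights cannot be shrunk in this way, and a threshold appears.

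**Theorem 3.** Let $n,p\to\infty$ with $n/p\to\gamma_0\in(1,\infty)$, and put $\varepsilon_0=(1+\sqrt{\gamma_0})^{-2}$.

(i) For large $n$, the estimator with the capped weights (9) and $L=1/\varepsilon_0$ has breakdown point at least $\varepsilon_0$. Its efficiencies $e_A$ and $e_B$ tend to one.

(ii) For every $\varepsilon\in(\varepsilon_0,1/2]$, there is $\Delta=\Delta(\gamma_0,\varepsilon)>0$ such that every sequence of losses in $\mathcal C$ with breakdown points at least $\varepsilon$ satisfies $\limsup e_A\le1-\Delta$.

*Proof.* By the Marchenko-Pastur theorem [19], the empirical law of the $n$ eigenvalues of $NN^H/p$ converges weakly in probability to a law $\nu$. This law has mean $1$ and variance $\gamma_0$, and the upper end of its support is $1/\varepsilon_0$. Since $\|N\|_F^2/m\to1$, the same convergence holds for the padded vector $\lambda$.

By Lemma 3, $n^{-1}\mathbb E\|\lambda-1\|_n^2\to\gamma_0$, so the second moments converge too. Consequently, for every continuous $\phi$ of at most quadratic growth,
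$$\frac1n\,\mathbb E\sum_{i\le n}\phi(\lambda_i)\to\int\phi\,d\nu.\tag{16}$$
We also use the identity
$$1-e_A=\min_{\beta\ge0}\frac{\mathbb E\|\lambda-1-\beta(w-1)\|_n^2}{\mathbb E\|\lambda-1\|_n^2}\tag{17}$$
and its analogue for $B$. Both follow from (4) and the positivity of (15).

(i) For large $n$ we have $L>1+\gamma$. So (9) applies, and Theorem 1 gives the breakdown bound.

If $\lambda_i>L$, then $w_i=L$. For the other indices, $0\le w_i-\lambda_i\le L$, and these differences sum to $\sum_i(\lambda_i-L)_+$. Hence
$$\|w-\lambda\|_n^2\le\sum_i(\lambda_i-L)_+^2+L\sum_i(\lambda_i-L)_+ .$$
By (16), the right-hand side has mean $o(n)$. The denominators in (17) and in its analogue for $B$ are of order $n$, by Lemma 3. Taking $\beta=1$ proves the claim.

(ii) Put $\kappa=1/\varepsilon-1$. Proposition 1 gives $w_i-1\le\kappa$, and $w_i=\lambda_i=0$ for $i>p$. For $\beta\ge0$, this yields
$$\|\lambda-1-\beta(w-1)\|_n^2\ge(n-p)(1-\beta)^2+\sum_i(\lambda_i-1-\beta\kappa)_+^2 .$$
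The first term shows that the minimizing $\beta$ in (17) stays bounded. Passing to convergent subsequences and using (16), we get $\liminf(1-e_A)\ge\Delta$, where
$$\Delta=\frac1{\gamma_0}\min_{\beta\ge0}\left\{\Big(1-\frac1{\gamma_0}\Big)(1-\beta)^2+\int(t-1-\beta\kappa)_+^2\,d\nu(t)\right\}.$$
This minimum is attained. It can vanish only if $\beta=1$ and $\nu$ has no mass above $1/\varepsilon$. That is impossible, since $1/\varepsilon<1/\varepsilon_0$. ∎

*Remark.* In Theorem 3, the limit $K\to\infty$ is taken before the dimensions grow. Also, a breakdown point only guarantees a bounded bias. We do not optimize the size of that bias.

## VI. Examples

Table I evaluates Corollary 1. Its first three rows have the factor sizes used in the simulations of [1]. The last two rows show that $\varepsilon_{\max}$ is not monotone in $n/p$.

| $(n,p)$ | Tyler (at most $1/m$) | KP Tyler ($1/n$) | $\varepsilon_{\max}$ |
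|---|---|---|---|
| $(3,3)$ | 0.111 | 0.333 | 0.5 |
| $(11,9)$ | 0.010 | 0.091 | 0.498 |
| $(8,5)$ | 0.025 | 0.125 | 0.483 |
| $(7,4)$ | 0.036 | 0.143 | 0.471 |
| $(8,4)$ | 0.031 | 0.125 | 0.5 (not attained) |

TABLE I: Breakdown points of the two first steps of [1] for the shape matrix, and the supremum over $\mathcal C$.

For $3\times2$ samples, the efficiencies reduce to elementary integrals. At $\varepsilon=1/2$ we have $\omega=(2,1)$. Write $\lambda=\frac32(1+z,1-z)$, where $z$ has density $\frac{15}2z^2(1-z^2)$ on $[0,1]$. The weights of (8) replace $z$ by $\min(z,1/3)$, and (4) gives $e_A\approx0.87$ and $e_B\approx0.93$. At this cost, the breakdown point rises from $1/3$ to $1/2$.

## VII. Conclusion

We determined the supremum of the breakdown points of convex Tyler-type estimators of a Kronecker shape matrix. We also described the efficiency that remains at each breakdown level, up to an error that vanishes as the dimensions grow. For large factors with size ratio tending to $\gamma_0>1$, the efficiency obtained in [1] is compatible in the limit with breakdown point $(1+\sqrt{\gamma_0})^{-2}$, in place of $1/n$. No estimator of the class retains that efficiency at a higher level.

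## Appendix A: Properties of the Losses

**Lemma 1.** Let $\rho\in\mathcal C$, and let $H,M$ be Hermitian.

(a) At regular points, $w_1\ge\dots\ge w_p\ge0$ and $\sum_iw_i=n$. The vector $w$ depends only on $\lambda$.

(b) The map $t\mapsto\rho(e^{tH/2}Ze^{tM/2})$ is convex. If $Z$ is regular, its derivative at $0$ is $\mathrm{Tr}(HW)+\mathrm{Tr}(MW')$.

(c) If this derivative is at most $c$ at every regular point, then $\rho(e^{H/2}Ze^{M/2})-\rho(Z)\le c$ for every full-rank $Z$. In particular, this difference is at most $n(\|H\|+\|M\|)$ in modulus. It is also locally Lipschitz in $(H,M)$, uniformly in $Z$.

Conversely, let $n>p$. Every function $\rho$ of the singular values that has the convexity in (b) and satisfies $\rho(cZ)=\rho(Z)+n\log|c|^2$ belongs to $\mathcal C$.

Up to unitary factors, the curves in (b) are those followed by a whitened sample along geodesics, so (b) expresses geodesic convexity.

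*Proof.* (a) The ordering follows from the monotonicity of the gradient of a convex function, applied to $x$ and to $x$ with two entries exchanged. The other claims follow from the definition of $\mathcal C$.

(b) The function $f$ is the supremum of its supporting affine functions, whose slopes $u$ are nonnegative. By symmetry and rearrangement, at a nonincreasing $x$ it suffices to use nonincreasing slopes. With $u_{p+1}=0$,
$$\langle u,x(Z)\rangle_p=\sum_{j\le p}(u_j-u_{j+1})\log\|\wedge^jZ\|^2,$$
where $\wedge^jZ$ is the $j$th exterior power. Along the curve, each logarithm has the form $\log\|e^{tH_j}(\wedge^jZ)e^{tM_j}\|^2$ with $H_j,M_j$ Hermitian. This is convex by the three-lines theorem, since an imaginary shift of $t$ only introduces unitary factors. Finally, the derivative of a simple singular value gives $\dot x_i=(U^HHU+V^HMV)_{ii}$.

(c) By Fubini's theorem, for almost every $Z$ the curve is regular at almost every $t$. Integrate the derivative over $[0,1]$, and extend the inequality to all $Z$ by continuity. The bound in modulus follows from $W,W'\succeq0$ and $\mathrm{Tr}\,W=\mathrm{Tr}\,W'=n$. The Lipschitz property follows by applying that bound to the positive polar factors of $e^{H/2}e^{-H'/2}$ and $e^{-M'/2}e^{M/2}$.

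For the converse, diagonal $Z$ and $H$ show that $f$ is convex. Let $a$ be the $i$th left singular vector of $Z$, let $b$ be a unit vector orthogonal to the range of $Z$, and take $H=ab^H+ba^H$ and $M=0$. The curve replaces $x_i$ by $x_i+\log\cosh t$ and leaves the other entries unchanged. An even convex function is nondecreasing for $t\ge0$, so $f$ is nondecreasing. ∎

## Appendix B: The Extremal Profile

**Lemma 2.** Let $\varepsilon$ be admissible. Then $\Gamma$ is concave, $\Gamma(0)=0$, $\Gamma=n$ on $[p,n]$, and $\Gamma(t)>\gamma t$ on $(0,p)$. Moreover, $G_j=\Gamma(j)$ satisfies (11) and (12).

*Proof.* Write $\Gamma=\min(a,b)$, with $a(t)=n-S(n-t)$ and $b(t)=Lt-\kappa S(t)$. Both are concave because $S$ is convex. They satisfy
$$a(n-t)-(n-t)=\kappa^{-1}(b(t)-t),\qquad0\le t\le n,\tag{18}$$
$$a(p-t)-\gamma(p-t)=\theta\,(b(t)-\gamma t),\qquad0\le t\le p,\tag{19}$$
for some $\theta\in[1/\kappa,\kappa]$. Identity (18) is immediate. If $\kappa\le\gamma$, then (6) gives (19) with $\theta=\kappa$. If $\kappa>\gamma$, then $S\equiv0$ and $\theta=\gamma/(L-\gamma)$, which lies in the stated interval because $1\le L-\gamma\le\kappa$.

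We have $b(0)=0$, $a=n$ on $[p,n]$, and $b(p)\ge n$ by (7). Identity (19) at $t=p$ gives $a(0)\ge0$. Identity (18) at $t=n$ then gives $b(n)\ge n$. By concavity, $b\ge n$ on $[p,n]$. Thus $\Gamma(0)=0$ and $\Gamma=n$ on $[p,n]$.

The concave function $b(t)-\gamma t$ vanishes at $0$, has initial slope $L-\gamma>0$, and is nonnegative at $p$. It is therefore positive on $(0,p)$. By (19), so is $a(t)-\gamma t$.

It remains to check the inequalities. If $\Gamma(j)=b(j)$, then (19) at $t=j$ gives
$$\Gamma(p-j)-\gamma(p-j)\le\theta\,(\Gamma(j)-\gamma j).$$
If $\Gamma(j)=a(j)$, then (19) at $t=p-j$ gives the same inequality with $1/\theta$ in place of $\theta$. Both factors are at most $\kappa$, which proves (12). The same argument with (18) proves (11). ∎

## Appendix C: Moments of the Normalized Spectrum

**Lemma 3.** For $\lambda=\lambda(N)$ and $\mu=\mathbb E\lambda$,
$$\mathbb E\|\lambda-1\|_n^2=\frac{n(n^2-1)}{m+1},\qquad
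\mathbb E\|\lambda-\gamma\|_p^2=\frac{n^2(p^2-1)}{p(m+1)},\qquad
\mathbb E\|\lambda-\mu\|_n^2\le\gamma .$$

*Proof.* Wick's formula gives $\mathbb E\,\mathrm{Tr}[(NN^H)^2]=m(n+p)$ and $\mathbb E\|N\|_F^4=m(m+1)$. Since the norm and the direction of $N$ are independent, $\mathbb E\sum_i\lambda_i^2=n^2(n+p)/(m+1)$. The two identities follow from $\sum_i\lambda_i=n$.

The matrix $N/\|N\|_F$ is uniform on the unit sphere of $\mathbb R^{2m}$. On that sphere, $\lambda_i=ns_i^2$ is even and $s_i$ is 1-Lipschitz. Hence $\sum_i|\nabla\lambda_i|^2\le4n^2\sum_is_i^2=4n^2$ almost everywhere. The smallest positive eigenvalue of the spherical Laplacian on even functions is $4m$. Poincaré's inequality gives $\sum_i\mathrm{Var}(\lambda_i)\le4n^2/(4m)=\gamma$. ∎
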